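# MAXIMAL CLASSES OF TWICE EPI-DIFFERENTIABLE LOWER-$\mathcal C^2$ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classes of finite lower-$\mathcal C^2$ functions are considered that are closed under addition and under composition with $\mathcal C^2$ mappings, and whose members are twice epi-differentiable at the reference point. It is shown that there is no largest such class and that there are at least a continuum of maximal ones. Two maximal classes are identified. One consists of the parabolically regular functions whose parabolic derivatives exist, possibly with the value $\infty$. The other consists of the functions with a polyhedral subgradient set and finite parabolic derivatives. The intersection of these two is the intersection of all the maximal classes. It is characterized by a uniform parabolic expansion, and it contains the finite fully amenable functions.

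## 1. Introduction

Rockafellar [1] introduced second-order epi-derivatives in order to study functions $g\circ F$ in which $F$ is a $\mathcal C^2$ mapping and $g$ is convex and piecewise linear-quadratic. Under a constraint qualification these functions, now called *fully amenable*, are twice epi-differentiable, and he put them forward as a central class for the theory. Much of their usefulness comes from the rules for adding them and substituting smooth mappings into them [2].

Other outer functions were admitted by Cominetti [3] and Ioffe [4]. Mohammadi, Mordukhovich and Sarabi [5] and Mohammadi and Sarabi [6] went much further by means of parabolic regularity [7, Definition 13.65], and Liu and Pan [8] treated certain nonconvex outer functions. All this work supplies sufficient conditions. We ask where the process of enlargement ends. Is there a largest class of twice epi-differentiable functions that is closed under sums and substitutions? If not, is there a precise sense in which Rockafellar's class is central?

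We answer both questions for finite functions at a single point, taken to be the origin. Let $\mathcal W$ consist of the real-valued functions $f$, defined near $0$ in some $\mathbb R^n$, such that $f(0)=0$ and $f+\rho|\cdot|^2$ is convex near $0$ for some $\rho\ge0$. Functions that agree near $0$ are identified. These are the lower-$\mathcal C^2$ functions [7, Theorem 10.33], or equivalently the compositions of finite convex functions with $\mathcal C^2$ mappings. A *substitution* replaces $f$ by $f\circ F$, where $F$ is a $\mathcal C^2$ mapping in any number of variables with $F(0)=0$.

Each $f\in\mathcal W$ is Lipschitz near $0$. Its directional derivative $f'$ at $0$ is the support function of a nonempty compact convex set $\partial f$, the set of epi-gradients. Write
$$\partial f_\xi=\{v\in\partial f\mid v\cdot\xi=f'(\xi)\},$$
$$\Delta_tf(v,\xi)=\frac{f(t\xi)-tv\cdot\xi}{\frac12t^2},\qquad \Pi_tf(\xi,\eta)=\frac{f(t\xi+\frac12t^2\eta)-tf'(\xi)}{\frac12t^2}.$$
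The lower and upper epi-limits of the first quotient are
$$f''_v(\xi)=\liminf_{t\downarrow0,\ \xi'\to\xi}\Delta_tf(v,\xi'),\qquad \bar f''_v(\xi)=\lim_{\varepsilon\downarrow0}\ \limsup_{t\downarrow0}\ \inf_{|\xi'-\xi|\le\varepsilon}\Delta_tf(v,\xi').$$
The function $f$ is *twice epi-differentiable* if $f''_v=\bar f''_v$ for every $v\in\partial f$. We say that its *parabolic derivatives exist* if
$$f''(\xi,\eta)=\lim_{t\downarrow0}\Pi_tf(\xi,\eta)$$
exists in $(-\infty,\infty]$ for all $\xi$ and $\eta$. These derivatives go back to Ben-Tal and Zowe [9].

**DEFINITION 1.1.** A *calculus* is a nonempty subclass of $\mathcal W$ that is closed under sums and substitutions and whose members are all twice epi-differentiable.

By Zorn's lemma every calculus is contained in a maximal one.

**DEFINITION 1.2.** The class $\mathcal P$ consists of the $f\in\mathcal W$ whose parabolic derivatives exist and are finite and for which $\partial f$ is a polytope. The class $\mathcal D$ consists of the $f\in\mathcal W$ whose parabolic derivatives exist and satisfy the duality relation
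$$f''_v(\xi)=\inf_\eta\{f''(\xi,\eta)-v\cdot\eta\}\quad\text{for all }\xi\text{ and all }v\in\partial f_\xi.\tag{1.1}$$

Relation (1.1) is parabolic regularity [6, Proposition 3.6].

**EXAMPLE 1.3.** The fully amenable members of $\mathcal W$ form a calculus. Theorems 4.5–4.7 of [1] place it in $\mathcal P\cap\mathcal D$.

**EXAMPLE 1.4.** The functions $\sigma\circ F$ with $\sigma$ finite and sublinear are the finite decomposable functions of Shapiro [10]. They form a calculus; see [11] or Theorem 3.1 below. It contains the euclidean norm on $\mathbb R^2$, which is not in $\mathcal P$.

**EXAMPLE 1.5.** The functions $g\circ F$ with $g\in\mathcal W$ semialgebraic form a calculus (compare [12, Proposition 3.3]). Indeed, replacing $F$ by its Taylor polynomial of degree two changes $\Delta_t$ by $o(1)$ uniformly on bounded sets. The infimum of $\Delta_t$ over a ball is then semialgebraic in $t$ and therefore has a limit.

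We shall prove that $\mathcal P$ and $\mathcal D$ are both maximal calculi. Thus the theory based on parabolic regularity cannot be extended within $\mathcal W$ beyond $\mathcal D$, and yet there is a second maximal theory in which (1.1) can fail. Even Examples 1.4 and 1.5 lie in no common calculus.

On the other hand, $\mathcal P\cap\mathcal D$ can be adjoined to every calculus. The three properties that Rockafellar established for his class (polyhedrality, existence of finite parabolic derivatives, and duality) therefore characterize the functions that belong to all maximal calculi.

The plan of the paper is as follows. Elementary facts are collected in §2. In §3 we show that $\mathcal P$ and $\mathcal D$ are calculi, and in §4 that they are maximal. The main result, Theorem 5.3, is proved in §5 and followed by an application to constrained problems. A continuum of maximal calculi is obtained in §6.

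## 2. Second derivatives of lower-$\mathcal C^2$ functions

For $v\in\partial f$ the functions $f''_v$ and $\bar f''_v$ are lower semicontinuous and bounded below by $-2\rho|\xi|^2$. They equal $\infty$ at $\xi$ unless $v\in\partial f_\xi$. When $v\in\partial f_\xi$ one has
$$\Delta_tf(v,\xi+\tfrac12t\eta)=\Pi_tf(\xi,\eta)-v\cdot\eta,\tag{2.1}$$
and consequently, if the parabolic derivatives exist,
$$f''_v(\xi)\le\bar f''_v(\xi)\le\inf_\eta\{f''(\xi,\eta)-v\cdot\eta\}.\tag{2.2}$$
A Lipschitz constant for $f$ also serves for $\Pi_tf(\xi,\cdot)$. Hence $f''(\xi,\cdot)$ is either identically $\infty$ or Lipschitz with that constant.

Given a substitution $F$ and a vector $\xi$, write $A=\nabla F(0)$ and $w=\xi\nabla^2F(0)\xi$. Taylor's formula gives
$$(f\circ F)'=f'\circ A,\qquad\partial(f\circ F)=A^T\partial f,\qquad(f\circ F)''(\xi,\eta)=f''(A\xi,w+A\eta),\tag{2.3}$$
the last whenever the parabolic derivatives of $f$ exist.

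Adding a $\mathcal C^2$ function affects neither twice epi-differentiability [1, Proposition 2.10] nor membership in $\mathcal P$ or $\mathcal D$. We may therefore *normalize* $f$ to be convex, and extend it from a neighborhood of $0$ to a Lipschitz convex function on $\mathbb R^n$. We may also arrange that a given $v\in\partial f$ is $0$, in which case $f\ge f'\ge0$.

**PROPOSITION 2.1.** *The parabolic derivatives of any member of a calculus exist.*

PROOF. Fix $\xi$ and $\eta$. For large $\rho$ the function
$$\chi(s)=f(s\xi+\tfrac12s^2\eta)-sf'(\xi)+\rho s^2$$
is convex near $0$ and twice epi-differentiable. Its right derivative at $0$ vanishes, so it is nondecreasing for small $s\ge0$. Let $q(t)=\chi(t)/\frac12t^2=\Pi_tf(\xi,\eta)+2\rho$. Clearly $\chi''_0(1)\le\liminf q$. For $|s-1|\le\varepsilon<1$ we have
$$\Delta_t\chi(0,s)\ge(1-\varepsilon)^2q((1-\varepsilon)t),$$
so $\bar\chi''_0(1)\ge\limsup q$. Hence $q$ has a limit. ∎

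The next two facts are known and are recorded in the form needed.

**PROPOSITION 2.2.** *Let $\lambda>0$. Let $\Phi_t$ be finite convex functions on a euclidean space, uniformly bounded below, with $\Phi_t(0)$ bounded. Then $\Phi_t$ epi-converges as $t\downarrow0$ if and only if $\min_\xi\{\Phi_t(\xi)+\lambda|\xi-z|^2\}$ converges for every $z$. The limit of these minima is the corresponding minimum for the epi-limit.*

PROOF. Every sequence $t\downarrow0$ has a subsequence along which $\Phi_t$ epi-converges to a closed proper convex function, and along it the minima converge [7, Theorems 7.6, 7.17 and 7.33]. A closed proper convex function is determined by these minima, which form its Moreau envelope. ∎

**PROPOSITION 2.3.** *Suppose that for all $\xi$ and $e$ the function $s\mapsto f'(\xi+se)$ is affine on some interval $[0,\varepsilon]$, $\varepsilon>0$. Then $\partial f$ is a polytope.*

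PROOF. By compactness $f'$ is piecewise affine on every segment, hence piecewise linear on every plane through $0$. So every two-dimensional projection of $\partial f$ is a polygon. A compact convex set with this property is a polytope, by a theorem of Klee [13]. ∎

## 3. Two calculi

Apart from the admission of infinite parabolic derivatives, the first theorem is contained in [6]. Its proof is the duality argument of [1, Theorem 4.5].

**THEOREM 3.1.** *The class $\mathcal D$ is a calculus, and it contains all finite sublinear functions.*

PROOF. Members of $\mathcal D$ are twice epi-differentiable by (2.2). For the same reason only the inequality $\ge$ in (1.1) ever needs proof. For sublinear $\sigma$ the parabolic derivatives are directional derivatives of $\sigma$, and $\sigma''(\xi,0)=0\le\sigma''_v(\xi)$.

The inequality passes from $f_1$ and $f_2$ to $f_1(x_1)+f_2(x_2)$, because the infimum splits and lower limits are superadditive. Ordinary sums are obtained from these by substitution. It remains to treat $h=f\circ F$ with $f\in\mathcal D$.

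Let $v\in\partial h_\xi$ and $\omega=A\xi$. There are vectors $y\in\partial f$ with $A^Ty=v$, and all of them lie in $\partial f_\omega$. For each one,
$$\Delta_th(v,\xi')=\Delta_tf\big(y,F(t\xi')/t\big)+y\cdot\frac{F(t\xi')-tA\xi'}{\frac12t^2},$$
so that
$$h''_v(\xi)\ge f''_y(\omega)+y\cdot w.\tag{3.1}$$
Put $\pi=f''(\omega,\cdot)$. If $\pi\equiv\infty$, then (3.1) gives $h''_v(\xi)=\infty$ and we are done.

Otherwise $\pi$ is finite and convex, and $\pi(\zeta)\le\pi(0)+f'(\zeta)$. To see the latter, normalize $f$, apply the subgradient inequality at $t\omega+\frac12t^2\zeta$, and note that subgradients at these points cluster in $\partial f$. The number
$$\mu=\inf_\eta\{\pi(w+A\eta)-v\cdot\eta\}$$
is finite by (2.2) and (2.3). By [14, Theorem 16.3] there is a $y$ with $A^Ty=v$ and
$$\mu=y\cdot w+\inf_\zeta\{\pi(\zeta)-y\cdot\zeta\}.$$
Finiteness of this infimum forces $y\cdot\zeta\le f'(\zeta)$ for all $\zeta$, so $y\in\partial f$. Then (1.1) for $f$ and (3.1) give $\mu\le h''_v(\xi)$. ∎

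In $\mathcal P$ the duality is replaced by a limit taken from the relative interior of the critical cone.

**THEOREM 3.2.** *The class $\mathcal P$ is a calculus. Let $f\in\mathcal P$, $v\in\partial f$ and $K=\{\xi\mid f'(\xi)=v\cdot\xi\}$. For any $\xi\in K$ and $e\in\operatorname{ri}K$ there is an $\eta$ such that*
$$f''_v(\xi)=\lim_{\varepsilon\downarrow0}f''(\xi+\varepsilon(e-\xi),\eta)-v\cdot\eta.\tag{3.2}$$

PROOF. Closure under sums is obvious, and closure under substitutions follows from (2.3). Normalize $f$, with $v=0$. We first show that for some $C$,
$$f'(x)\le f(x)\le f'(x)+C|x|^2\quad\text{near }0.\tag{3.3}$$
Cover $\mathbb R^n$ by finitely many cones on which $f'$ is linear, each generated by linearly independent vectors $a_i$. On such a cone $f-f'$ is convex. If $x=\sum\lambda_ia_i$ with $\lambda_i\ge0$ and $s=\sum\lambda_i$, then
$$(f-f')(x)\le\max_i(f-f')(sa_i)=O(s^2),$$
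because each $f''(a_i,0)$ is finite. Since $s=O(|x|)$, this proves (3.3).

In particular $\alpha=f''_0(\xi)$ is finite. Take a sequence $t\downarrow0$ and points $\xi_t\to\xi$ with $\Delta_tf(0,\xi_t)\to\alpha$. Write $\xi_t=\bar\xi_t+\frac12t\eta_t$, where $\bar\xi_t$ is the projection of $\xi_t$ on $K$. Since $f'$ is polyhedral, Hoffman's bound gives $f'\ge c\operatorname{dist}(\cdot,K)$ for some $c>0$. Hence $c|\eta_t|\le\Delta_tf(0,\xi_t)$, and we may suppose that $\eta_t\to\eta$.

Fix $\varepsilon\in(0,1)$ and set
$$\xi^\varepsilon=\xi+\varepsilon(e-\xi),\qquad e_t=e+(\varepsilon^{-1}-1)(\xi-\bar\xi_t).$$
Eventually $e_t\in K$, because $e\in\operatorname{ri}K$. Moreover
$$\xi^\varepsilon+\tfrac12t(1-\varepsilon)\eta_t=(1-\varepsilon)\xi_t+\varepsilon e_t.$$
Convexity, (2.1) and (3.3) now yield
$$f''(\xi^\varepsilon,(1-\varepsilon)\eta)\le(1-\varepsilon)\alpha+2C\varepsilon|e|^2.$$
Thus $\limsup_{\varepsilon\downarrow0}f''(\xi^\varepsilon,\eta)\le\alpha$. Lower semicontinuity and (2.2) give
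$$\alpha\le\bar f''_0(\xi)\le\liminf_{\varepsilon\downarrow0}f''(\xi^\varepsilon,\eta).$$
This proves both twice epi-differentiability and (3.2). ∎

**EXAMPLE 3.3.** Call $\theta$ a *profile* if it is a continuous even convex function on $[-1,1]$ with $\theta(0)=0$ and $\theta(c)/c^2\to\infty$ as $c\to0$. For a profile $\theta$ and a constant $M>0$, define on $\mathbb R^2$
$$g_{\theta,M}(a,b)=\min_{|c|\le1}\big\{[\theta(c)-a]_++M(b-c)^2\big\}.\tag{3.4}$$
This function is convex and nonnegative, and it vanishes where $a\ge\theta(b)$. We claim that it belongs to $\mathcal P$.

One has $g_{\theta,M}(a,b)=[-a]_++\tilde g(a,b)$, where $\tilde g$ is given by (3.4) with $[a]_+$ in place of $a$. The choice $c=0$ shows that $0\le\tilde g\le Mb^2$. So the first derivative of $g_{\theta,M}$ is the polyhedral function $[-a]_+$, and the minimizing $c$ satisfies
$$\theta(c)\le[a]_++Mb^2,\qquad M(b-c)^2\le\tilde g(a,b)\le Mb^2.\tag{3.5}$$
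Since $\theta(c)=O(t^2)$ implies $c=o(t)$, it follows that
$$\tilde g(a_t,b_t)/t^2\to Mb^2\quad\text{if }[a_t]_+=O(t^2)\text{ and }b_t/t\to b.\tag{3.6}$$
This covers parabolas $(a_t,b_t)=t(a,b)+\frac12t^2\eta$ with $a\le0$.

For $a>0$ let $J=\{\gamma\mid\theta'(0+)|\gamma|\le a\}$. By (3.5) the minimizers divided by $t$ are bounded and cluster in $J$. Conversely, $\theta(t\gamma)<a_t$ for small $t$ when $\gamma\in\operatorname{int}J$. Hence $\tilde g(a_t,b_t)/t^2\to M\operatorname{dist}(b,J)^2$, and the claim is proved.

Now take $\theta(c)=|c|^{3/2}$ and $\xi=(0,1)$. The function $g=g_{\theta,M}$ vanishes on the arc $(t^{3/2},t)$, so $g''_0(\xi)=0$. But $g''(\xi,\eta)=2M+[-\eta_1]_+$. Thus $g$ is a semialgebraic member of $\mathcal P$ that is not in $\mathcal D$.

## 4. Maximality

To exclude a function from a calculus we need a partner that makes the second-order quotients of the sum oscillate. Baire's theorem will supply it.

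**PROPOSITION 4.1.** *Let $X$ be a nonempty complete metric space. For $\theta\in X$ let $f_\theta\ge0$ be a finite convex function on $\mathbb R^n$ with $f_\theta(0)=0$, depending continuously on $\theta$ for uniform convergence on bounded sets. Let $|\omega|=1$ and $0\le\alpha<\gamma<\infty$. Suppose that the sets*
$$X_1=\{\theta\mid(f_\theta)''_0(\omega)\le\alpha\},\qquad X_2=\{\theta\mid(f_\theta)''_0(\xi)\ge\gamma[\xi\cdot\omega]_+^2\text{ for all }\xi\}$$
*are both dense. Then some $f_\theta$ is not twice epi-differentiable.*

PROOF. Choose $\lambda>0$ with $\beta:=\gamma\lambda/(\gamma+\lambda)>\alpha$, and let
$$m_t(\theta)=\min_\xi\{\Delta_tf_\theta(0,\xi)+\lambda|\xi-\omega|^2\}.$$
Comparison with $\xi=0$ shows that the minimum is attained in the unit ball around $\omega$, so $m_t$ is continuous on $X$.

If every $f_\theta$ were twice epi-differentiable, $m_t$ would converge pointwise to a function $m$ by Proposition 2.2. We would have $m\le\alpha$ on $X_1$, and $m\ge\min_s\{\gamma[s]_+^2+\lambda(s-1)^2\}=\beta$ on $X_2$. Then $m$ would have no point of continuity. This is impossible for a pointwise limit of a sequence of continuous functions on a complete metric space. ∎

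**THEOREM 4.2.** *Let $f\in\mathcal W$ have parabolic derivatives. If $f+\sigma$ is twice epi-differentiable for every finite sublinear $\sigma$, then $f\in\mathcal D$.*

PROOF. Suppose (1.1) fails, and normalize $f$, with $v=0$. The failure cannot occur at $\xi=0$. By homogeneity there are a unit vector $\omega$ with $f'(\omega)=0$ and a number $\gamma$ such that
$$\alpha:=f''_0(\omega)<\gamma<\inf_\eta f''(\omega,\eta).$$
Let $X$ consist of the finite sublinear $\sigma\ge0$ with $\sigma(\omega)=0$, under the uniform metric on the unit ball. We apply Proposition 4.1 to the functions $f+\sigma$.

Any $\sigma\in X$ is approximated by $[\sigma(x)-\varepsilon\omega\cdot x]_+$. This function vanishes on a conical neighborhood of $\omega$ and therefore lies in $X_1$.

It is also approximated by $\sigma+\varepsilon\operatorname{dist}(\cdot,\mathbb R\omega)$. For this partner, consider a sequence $t\downarrow0$, $\xi_t\to\xi$, with $\xi\cdot\omega>0$, along which the second-order quotients of the sum are bounded. Then $\operatorname{dist}(\xi_t,\mathbb R\omega)=O(t)$. With $s=t\xi_t\cdot\omega$ we can write $t\xi_t=s\omega+\frac12s^2\eta_t$, where $\eta_t$ is bounded. Hence
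$$\liminf\Delta_tf(0,\xi_t)=\liminf(\xi_t\cdot\omega)^2\,\Pi_sf(\omega,\eta_t)\ge\gamma(\xi\cdot\omega)^2.$$
So this partner lies in $X_2$. Proposition 4.1 now contradicts the hypothesis. ∎

**THEOREM 4.3.** *Let $f\in\mathcal W$ have parabolic derivatives. If $f\circ A+g_{\theta,M}$ is twice epi-differentiable for every linear $A:\mathbb R^2\to\mathbb R^n$, every profile $\theta$ and every $M>0$, then $f\in\mathcal P$.*

PROOF. Normalize $f$. Call $\xi$ a *finite direction* if $f''(\xi,0)<\infty$. We shall prove the following assertion.

(∗) If $\xi$ is a finite direction and $e$ is any vector, then for some $\varepsilon>0$ the direction $\xi+\varepsilon e$ is finite and $f'$ is affine on the segment $[\xi,\xi+\varepsilon e]$.

The case $\xi=0$ shows that all directions are finite. Then (∗) and Proposition 2.3 show that $\partial f$ is a polytope, and the theorem follows.

Choose $y\in\partial f_\xi$ maximizing $y\cdot e$, and put
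$$k(a,b)=f(b\xi+ae)-y\cdot(b\xi+ae).$$
This function is convex and nonnegative. The choice of $y$ gives $k'(s,1)=o(s)$ as $s\downarrow0$. Since $\xi$ is finite, there is a $C\ge0$ with $k(0,t)\le Ct^2$ for small $t>0$. Suppose (∗) is false. Then
$$\frac{k(\varepsilon t,t)}{t^2}=\frac{k'(\varepsilon,1)}t+\tfrac12\Pi_tf(\xi+\varepsilon e,0)\to\infty\quad\text{for every }\varepsilon>0.\tag{4.1}$$

Along parabolas, by contrast, $k/t^2$ has a fixed bound. For $R,N>0$ convexity gives
$$k(Rt^2,t)\le\tfrac12k(0,2t-2Nt^2)+\tfrac12k(2Rt^2,2Nt^2)\le\big(2C+k'(R,N)+o(1)\big)t^2,$$
and $k'(R,N)=Nk'(R/N,1)\to0$ as $N\to\infty$. We can therefore choose $1\ge t_1>t_2>\cdots$ with $it_i\to0$ and
$$k(it_i^2,t_i)\le(2C+1)t_i^2.\tag{4.2}$$
Put $s_j=2^{-j-1}t_j$ and
$$\theta_0(c)=\sum_{j=1}^\infty\int_0^{|c|}2\min\{s,s_j\}\,ds.$$
The $j$th term is convex, equals $c^2$ near $0$, and is at most $\min\{c^2,2s_j|c|\}$. Hence $\theta_0$ is a profile, and
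$$\theta_0(t_i)\le(i-1)t_i^2+2t_i\sum_{j\ge i}s_j\le it_i^2.\tag{4.3}$$

Let $X$ be the set of profiles $\theta\ge\theta_0$, which is complete in the uniform metric. Take $\alpha=4C+2$, $\gamma=2M>\alpha$ and $\omega=(0,1)$. We apply Proposition 4.1 to $f_\theta=k+g_{\theta,M}$.

Any $\theta\in X$ is approximated by $\max\{\theta_0,\theta-\varepsilon\}$, which equals $\theta_0$ near $0$. By (4.3) the corresponding function (3.4) vanishes at $(it_i^2,t_i)$ for large $i$. So this profile lies in $X_1$, by (4.2).

It is also approximated by $\theta(c)+\varepsilon|c|$. For this profile, consider a sequence $t\downarrow0$, $(a_t,b_t)\to(a,b)$, with $b>0$, along which the value of the sum at $(ta_t,tb_t)$ is $O(t^2)$. If $a>0$ we could write
$$(a/2,b)=\mu_t(a_t,b_t)+(1-\mu_t)(0,b_t^*),\qquad\mu_t\to\tfrac12,\quad b_t^*\to b.$$
Convexity would give $k(ta/2,tb)=O(t^2)$, contrary to (4.1). So $a\le0$. By (3.5) the minimizer $c_t$ at $(ta_t,tb_t)$ then satisfies $\varepsilon|c_t|=o(t)$, and the second-order quotients have lower limit at least $2Mb^2$. This profile therefore lies in $X_2$.

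Thus some $f_\theta$ is not twice epi-differentiable. Since $k$ differs from a function $f\circ A$ only by a linear term, this contradicts the hypothesis. ∎

**COROLLARY 4.4.** *Every calculus containing all finite sublinear functions is contained in $\mathcal D$. Every calculus containing all the functions (3.4) is contained in $\mathcal P$. In particular $\mathcal P$ and $\mathcal D$ are distinct maximal calculi, and there is no largest calculus.*

PROOF. Combine Theorems 4.2 and 4.3 with Proposition 2.1 and the results of §3. ∎

Two instances are worth noting. The semialgebraic convex function at the end of Example 3.3 loses twice epi-differentiability when a suitable sublinear function is added. Likewise, some convex member of $\mathcal P$ on $\mathbb R^2$ loses it when $|Ax|$ is added, for a suitable matrix $A$ and the euclidean norm.

## 5. The central class

We begin by describing $\mathcal P\cap\mathcal D$ through a single condition:
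$$\text{for every }\xi,\quad f''(\xi,\cdot)\text{ is finite and }\ \Pi_tf(\xi,\eta)-f''(\xi,\eta)\to0\ \text{ as }t\downarrow0,\ t\eta\to0.\tag{5.1}$$
Here $\eta$ may be unbounded, so the expansion holds along all paths tangent to $\xi$. The lower half of this estimate is the second-order regularity of Bonnans and Shapiro [15]. The two-sided estimate is the scalar case of the second-order gph-regularity of Liu, Xu and Zhang [16].

**PROPOSITION 5.1.** *A function $f\in\mathcal W$ lies in $\mathcal P\cap\mathcal D$ if and only if its parabolic derivatives exist and satisfy (5.1). In that case, for every $\xi$ and $\varepsilon>0$ there are finitely many vectors $y_i$ with convex hull $\partial f_\xi$, and numbers $c_i$, such that*
$$0\le f''(\xi,\eta)-\max_i\{y_i\cdot\eta+c_i\}\le\varepsilon\quad\text{for all }\eta.\tag{5.2}$$

PROOF. Fix $\xi$ and put $\pi=f''(\xi,\cdot)$. Assume (5.1). Then (2.1) gives (1.1) at once. Taking $\eta=2e/t$ with $e$ fixed and sufficiently small, so that the difference in (5.1) stays bounded, we get
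$$f'(\xi+e)-f'(\xi)=\lim_{t\downarrow0}\tfrac12t\,\pi(2e/t).$$
The right side is positively homogeneous in $e$, so Proposition 2.3 applies. Hence $f\in\mathcal P\cap\mathcal D$.

Conversely let $f\in\mathcal P\cap\mathcal D$. Adding $\rho|\cdot|^2$ does not affect the assertions, so we take $f$ convex. Let $Y=\partial f_\xi$, with support function $\sigma_Y$. Since $\partial f$ is a polytope, $f'=\sigma_Y$ on a ball of some radius $2\delta$ around $\xi$. Let $y$ be a subgradient of $f$ at $t\xi'$, where $|\xi'-\xi|\le\delta$. For unit vectors $e$, (3.3) gives uniformly
$$t\delta\,y\cdot e\le f(t\xi'+t\delta e)-f(t\xi')\le t\delta\,\sigma_Y(e)+O(t^2).$$
Therefore
$$\operatorname{dist}(y,Y)=O(t).\tag{5.3}$$

It follows that $\pi\le\pi(0)+\sigma_Y$, so the conjugate $\pi^*$ is $\infty$ outside $Y$. On $Y$, relation (1.1) says that $-\pi^*(y)=c(y):=f''_y(\xi)$. Thus $c$ is finite, concave and upper semicontinuous on a polytope, hence continuous [14, Theorem 10.2], and
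$$\pi(\eta)=\max_{y\in Y}\{y\cdot\eta+c(y)\}.\tag{5.4}$$
Triangulate $Y$ so finely that $c$ varies by at most $\varepsilon$ on each simplex. The vertices $y_i$ and the numbers $c_i=c(y_i)$ satisfy (5.2).

By (2.1) and the definition of $f''_{y_i}$, we have $\Pi_tf(\xi,\eta)\ge y_i\cdot\eta+c_i-o(1)$ as $t\downarrow0$ and $t\eta\to0$. Since $\varepsilon$ is arbitrary, (5.2) gives the lower half of (5.1).

For the upper half take a sequence $t\downarrow0$ with $t\eta_t\to0$. Let $y_t$ be a subgradient of $f$ at $t\xi+\frac12t^2\eta_t$, and let $\bar y_t$ be its projection on $Y$. We may suppose that $\bar y_t\to\bar y$. By (5.3), $(y_t-\bar y_t)\cdot\eta_t\to0$. So for each fixed $\zeta$,
$$\begin{aligned}\Pi_tf(\xi,\eta_t)&\le\Pi_tf(\xi,\zeta)+y_t\cdot(\eta_t-\zeta)\\&=\pi(\zeta)-\bar y\cdot\zeta+\bar y_t\cdot\eta_t+o(1)\\&\le\pi(\eta_t)+[\pi(\zeta)-\bar y\cdot\zeta-c(\bar y)]+o(1).\end{aligned}$$
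The last step uses (5.4) and the continuity of $c$. The infimum of the bracket over $\zeta$ is $0$. ∎

The next proposition is the key step. It assumes neither polyhedrality nor duality for $g$. Convergence is obtained without a formula for the limit, from the fact that $t$ is a continuous parameter.

**PROPOSITION 5.2.** *Let $g\in\mathcal W$ be such that every substitution $g\circ F$ is twice epi-differentiable. Then $f+g$ is twice epi-differentiable for every $f\in\mathcal P\cap\mathcal D$ on the same space.*

PROOF. Fix $\bar\xi$ and $v\in\partial(f+g)_{\bar\xi}=\partial f_{\bar\xi}+\partial g_{\bar\xi}$. Normalize both functions so that $v=0$, $0\in\partial f_{\bar\xi}$ and $0\in\partial g_{\bar\xi}$. This preserves the hypothesis on $g$. Given $\varepsilon>0$, take $y_i$ and $c_i$ from Proposition 5.1 at $\bar\xi$. Put $g_i(x)=g(x)+y_i\cdot x$ and
$$\Phi_t(\xi)=\max_i\{\Delta_tg_i(0,\xi)+c_i\}=\Delta_tg(0,\xi)+\max_i\{2y_i\cdot\xi/t+c_i\}.$$
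Since $y_i\cdot\bar\xi=0$, (5.1) and (5.2) show that $\Phi_t(\xi)$ and $\Delta_t(f+g)(0,\xi)$ differ by at most $\varepsilon+o(1)$ as $t\downarrow0$ and $\xi\to\bar\xi$. As $\varepsilon$ is arbitrary, it suffices to prove that $\Phi_t$ epi-converges.

We have $\Phi_t(0)=\max c_i$. Also $\Phi_t\ge\min c_i$, because $g\ge0$ and $0$ lies in the convex hull of the $y_i$. By Proposition 2.2 we need only show that
$$m_t=\min_\xi\{\Phi_t(\xi)+|\xi-z|^2\}$$
converges for each $z$. The minimizers are bounded, so $m_t$ is bounded and continuous in $t>0$.

Consider a nonempty index set $I$ for which the equations
$$y_i\cdot\eta+c_i=y_j\cdot\eta+c_j\qquad(i,j\in I)$$
are solvable. Write the solution set as $\eta_I+L_I$, with $L_I$ a subspace. Choose $i\in I$ and define
$$m_t^I=\min\{\Delta_tg_i(0,\xi)+c_i+|\xi-z|^2\mid\xi\in\tfrac12t\eta_I+L_I\}.$$
We claim that $m_t^I$ has a limit in $[-\infty,\infty)$. If $g_i'(\xi)<0$ for some $\xi\in L_I$, the limit is $-\infty$.

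Otherwise $g_i\ge0$ on $L_I$. Let $\ell$ be a Lipschitz constant for $g_i$, and put $\Psi_t(\xi)=\Delta_tg_i(0,\xi+\frac12t\eta_I)$ for $\xi\in L_I$. Then $\Psi_t\ge-\ell|\eta_I|$ and $\Psi_t(0)\le\ell|\eta_I|$. Consider the substitution $F(x,s)=x+\frac12s^2\eta_I$ on $L_I\times\mathbb R$. The function $g_i\circ F$ is twice epi-differentiable, $0\in\partial(g_i\circ F)$, and
$$|\Delta_t(g_i\circ F)(0,(\xi,s))-\Psi_t(\xi)|\le\ell|\eta_I|\,|s^2-1|.$$
Taking epi-limits at the points $(\xi,1)$, we see that $\Psi_t$ epi-converges on $L_I$. The shift $\frac12t\eta_I$ in the quadratic term of $m_t^I$ contributes only $o(1)$, so Proposition 2.2 proves the claim.

Now for a given $t$ let $\xi_t$ be the minimizer defining $m_t$, and let $I$ be the set of indices active there. Then $\xi_t\in\frac12t\eta_I+L_I$. On this affine set $\Phi_t$ agrees near $\xi_t$ with its $i$th term. Thus $\xi_t$ is a local, hence global, solution of the convex problem defining $m_t^I$, and $m_t=m_t^I$.

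There are finitely many sets $I$, so $m_t$ has only finitely many cluster values as $t\downarrow0$. But the cluster values of a bounded continuous function of $t$ form an interval. Hence $m_t$ converges. ∎

**THEOREM 5.3.** *For $f\in\mathcal W$ the following are equivalent:*

(a) *$f$ belongs to every maximal calculus;*

(b) *$\partial f$ is a polytope, the parabolic derivatives of $f$ exist and are finite, and the duality (1.1) holds;*

(c) *the parabolic derivatives of $f$ exist and satisfy (5.1).*

PROOF. Corollary 4.4 shows that (a) implies (b), and Proposition 5.1 shows that (b) and (c) are equivalent. Let $\mathcal M$ be a maximal calculus. The sums $f+g$ with $f\in\mathcal P\cap\mathcal D$ and $g\in\mathcal M$ form a class closed under sums and substitutions. It is a calculus by Proposition 5.2. It contains both $\mathcal M$ and $\mathcal P\cap\mathcal D$, since every calculus contains the zero functions. By maximality it equals $\mathcal M$. ∎

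By Example 1.3 the fully amenable members of $\mathcal W$ belong to every maximal calculus. They are not the only such functions. The function $(x_1^4+x_2^4)^{1/2}$ satisfies (5.1), but its second epi-derivative is not a selection of finitely many quadratic forms, as [1, (4.34)] would require.

The constraints in Rockafellar's problem can also be adjoined to any calculus. Recall that his basic constraint qualification for $F(x)\in D$ at $0$ requires that no nonzero normal $y$ to $D$ at $F(0)$ satisfy $\nabla F(0)^Ty=0$.

**COROLLARY 5.4.** *Let $g_0$ be convex and piecewise linear-quadratic with effective domain $D$. Let $F$ be a $\mathcal C^2$ mapping with $F(0)\in D$ that satisfies the basic constraint qualification at $0$. If $g$ belongs to some calculus, then $g+g_0\circ F$ is twice epi-differentiable at $0$ in the sense of* [1, Definition 2.9].

PROOF. We may suppose that $F(0)=0$ and $g_0(0)=0$. The infimal convolution $\hat g_0$ of $g_0$ with a large multiple of the $l_1$ norm is finite and agrees with $g_0$ on $D$ near $0$. It is convex and piecewise linear-quadratic, because that class is closed under sums and conjugation [7, Theorem 11.14]. Near $0$ our function is therefore $h+\delta_S$, where $h=g+\hat g_0\circ F$ and $\delta_S$ is the indicator of $S=F^{-1}(D)$. It is epi-differentiable by [1, Theorem 4.3], and every element of $\partial h$ is an epi-gradient.

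Fix an epi-gradient, and subtract a linear function from $h$ to make it $0$. Let $d$ be the $l_1$ distance to $D$. The function $h_\lambda=h+\lambda\,d\circ F$ is twice epi-differentiable for $\lambda>0$, by Proposition 5.2. The constraint qualification gives $\operatorname{dist}(x,S)\le\kappa\,d(F(x))$ near $0$ for some $\kappa$ [17]. So for large $\lambda$,
$$h_\lambda(x)\ge h(x')+|x-x'|\quad\text{near }0,\tag{5.5}$$
where $x'$ is a point of $S$ nearest to $x$.

Since $h(x')\ge o(|x'|)$ and $|x'|\le2|x|$, we get $0\in\partial h_\lambda$. Hence $h(x')=h_\lambda(x')\ge-\rho|x'|^2$ for some $\rho$. If $x=O(t)$ and $h_\lambda(x)\le O(t^2)$, then (5.5) gives $|x-x'|=O(t^2)$ and $h(x')\le h_\lambda(x)$. Together with $h_\lambda\le h+\delta_S$, this shows that the two functions have the same lower and upper second-order epi-limits. ∎

## 6. Other maximal calculi

In $\mathcal D$ the second epi-derivative is computed along parabolas. In $\mathcal P$ it may require arcs that stray much farther from the ray. Prescribing an intermediate distance $t^r$ leads to further calculi.

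**THEOREM 6.1.** *There are calculi $\mathcal K_r$, $1<r<2$, no two of which lie in a common calculus. Hence there are at least a continuum of maximal calculi.*

PROOF. Let $\mathcal P_r$ consist of the $f\in\mathcal P$ such that for all $\xi,d,\eta$,
$$\lim_{t\downarrow0}\frac{f(t\xi+t^rd+\frac12t^2\eta)-f'(t\xi+t^rd)}{\frac12t^2}=\lim_{\varepsilon\downarrow0}f''(\xi+\varepsilon d,\eta),\tag{6.1}$$
both limits existing and being finite. This class is closed under sums. It is closed under substitutions because each side for $f\circ F$ equals the same side for $f$ at $(A\xi,Ad,w+A\eta)$.

Let $\mathcal T_r$ consist of the convex $\tau\in\mathcal W$ with $\tau(u)/|u|^2\to\infty$ and $\tau(u)/|u|^{2/r}\to0$ as $u\to0$. It contains $\tau_1(u_1)+\tau_2(u_2)$ along with $\tau_1$ and $\tau_2$. Hence
$$\mathcal K_r=\{f+\tau\circ F\mid f\in\mathcal P_r,\ \tau\in\mathcal T_r,\ F\text{ a substitution}\}$$
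is closed under sums and substitutions.

Let $h=f+\tau\circ F\in\mathcal K_r$ and $v\in\partial h_\xi=\partial f_\xi$. If $A\xi\ne0$, then $h''_v(\xi)=\infty$. If $A\xi=0$, take $e$ and $\eta$ as in Theorem 3.2 and put
$$x_t=t\xi+t^r(e-\xi)+\tfrac12t^2\eta.$$
By (3.2) and (6.1), $\Delta_tf(v,x_t/t)\to f''_v(\xi)$. Also $F(x_t)=O(t^r)$, so $\tau(F(x_t))=o(t^2)$. Thus $\bar h''_v(\xi)\le f''_v(\xi)\le h''_v(\xi)$, and $\mathcal K_r$ is a calculus.

Next, $g_{\theta,1}\in\mathcal P_r$ whenever the profile satisfies $\theta(c)=o(|c|^r)$. Indeed, by Example 3.3 and in particular (3.6), both sides of (6.1) equal
$$\begin{cases}0&\text{if the first nonzero entry of }(\xi_1,d_1)\text{ is positive},\\2\xi_2^2-\eta_1&\text{if it is negative},\\2\xi_2^2+[-\eta_1]_+&\text{if }\xi_1=d_1=0.\end{cases}$$

Finally let $1<r<p<s<q<r'<2$. Let $X$ be the complete metric space of profiles with $|c|^q\le\theta(c)\le|c|^p$, and put
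$$f_\theta(a,b)=g_{\theta,1}(a,b)+|a|^{2/s}.$$
The first term lies in $\mathcal K_r$ and the second in $\mathcal K_{r'}$. We apply Proposition 4.1 with $\omega=(0,1)$, $\alpha=0$ and $\gamma=2$.

The profiles $\max\{|c|^q,\theta-\varepsilon\}$ are dense. For them the sum has the value $t^{2q/s}=o(t^2)$ at $(t^q,t)$ when $t$ is small, so they lie in $X_1$.

The profiles $(1-\varepsilon)\theta+\varepsilon|c|^p$ are also dense. Suppose the sum is $O(t^2)$ along a sequence $(ta_t,tb_t)$ with $(a_t,b_t)\to(a,b)$. Then $ta_t=O(t^s)$. By (3.5) the minimizers satisfy $\varepsilon|c_t|^p=O(t^s)$, so $c_t=o(t)$. The second-order quotients therefore have lower limit at least $2b^2$, and these profiles lie in $X_2$.

Some $f_\theta$ is consequently not twice epi-differentiable, and no calculus contains both $\mathcal K_r$ and $\mathcal K_{r'}$. ∎
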